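# How far the van Trees inequality reaches on convex parameter sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation, under quadratic loss, of $s$ linear functions of a parameter ranging over a bounded open convex subset of $\mathbb R^p$. The model is only assumed to be differentiable in quadratic mean, with Fisher information bounded by a fixed matrix. We prove that the van Trees inequality, in the weighted form of Gill and Levit, always recovers the minimax risk of the corresponding Gaussian shift up to a factor $400\,s^{1/3}$. The exponent $1/3$ cannot be improved by any bound based on Fisher information alone: some smooth models with exactly the information of the Gaussian shift are easier by a factor of that order. We also prove that the van Trees inequality does not capture everything that Fisher information implies. On certain simplices, a constant bound on the information forces a minimax risk that exceeds all van Trees bounds by an arbitrarily large factor.

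## 1. Introduction

**From a local statement to a global one.** The local asymptotic minimax theorem of Hájek and Le Cam says that a regular model is, locally and in the limit, no easier than the Gaussian shift with the same Fisher information. Gassiat, Pollard and Stoltz [2013] (see also Gassiat and Stoltz, 2024) derive its quadratic case from the van Trees inequality. Apart from differentiability in quadratic mean, their argument uses the model only through its information.

The inequality itself is neither local nor asymptotic, and it is often applied to large parameter sets in high dimension. This raises two questions.

> On a fixed parameter set and for a fixed sample size, how much of the Gaussian minimax risk does the van Trees inequality recover? Could another inequality extract more from the Fisher information?

We answer them for convex parameter sets, linear targets and a constant bound on the information.

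**Tight cases and refinements.** For one linear functional, the results of Donoho [1994] imply that only a constant factor is lost, on every convex set. Applied to each of $s$ functionals, they give a factor of order $s$. The inequality is also known to be accurate on special sets, such as ellipsoids [Belitser and Levit, 1995].

Much work has gone into refining it. Gill and Levit [1995] introduced weight matrices, Tsang [2020] optimized them for a given prior, and Ben-Haim and Eldar [2009] optimized over bias functions. Recent extensions are due to Takatsu and Kuchibhotla [2024] and Young [2026]. We know of no earlier determination of the worst-case loss over convex sets, nor of an answer to the second question.

**Contributions.** We compare three numbers: the best van Trees bound $V$, the smallest minimax risk $F$ among all models obeying the information bound, and the minimax risk $R$ of the Gaussian shift. They satisfy $V\le F\le R$.

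First, $R\le 400\,s^{1/3}\,V$, whatever the dimension of the parameter (Theorem 1). When the whole parameter is estimated and $R\ge1$, with the information normalized to the identity, $V$ is at least of order $\max\{\sqrt R,\ R^2/p\}$.

Second, both estimates are optimal up to absolute constants, even with $F$ in place of $V$ (Theorem 2). So the Gaussian shift can be polynomially harder than another model with the same information. In the worst case over convex sets, the van Trees inequality does as well as any information bound can.

Third, on an individual set it may do much worse. There are simplices with $F$ arbitrarily large and $V=O(F^{30/31})$ (Theorem 3).

**Outline.** Section 2 defines the three numbers and Section 3 orders them. Sections 4 and 5 state and discuss the results. Section 6 deduces a global, finite-sample counterpart of the Hájek–Le Cam bound. The proofs are in Section 7, and the classical theorems they use are stated in Appendix A.

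## 2. Setup and notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a linear map, and $\|\cdot\|_1$ for the $\ell^1$–norm. The Jacobian matrix of a map $m$ is $Dm$. The letters $c$ and $C$ denote positive absolute constants, and the constants implied by $O(\cdot)$ are absolute too.

The following assumption is in force throughout.

**Assumption (Cvx).** *The set $\Theta\subset\mathbb R^p$ is nonempty, bounded, open and convex. The target is $\psi(\theta)=T\theta$, where $T$ is an $s\times p$ matrix.*

A model $\mathcal P=(\mathbb P_\theta)_{\theta\in\Theta}$ with densities $f_\theta$ is differentiable in $\mathbb L_2$ at $\theta$ if $\theta\mapsto\sqrt{f_\theta}$ is Fréchet differentiable there, as a map into $\mathbb L_2$ of the dominating measure. If $\dot\xi_\theta$ is the derivative, the Fisher information is $\mathcal I(\theta)=4\int\dot\xi_\theta\dot\xi_\theta^{\mathrm T}$.

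**Assumption (Info).** *The model is differentiable in $\mathbb L_2$ at all $\theta\in\Theta$, and $\mathcal I(\theta)\preccurlyeq\mathrm{Id}_p$.*

Any other constant positive definite bound reduces to $\mathrm{Id}_p$ by a linear change of parameter.

**Definition 1 (Minimax risks).** *The minimax risk of a model is $\mathcal R(\mathcal P)=\inf_S\sup_{\theta\in\Theta}\mathbb E_\theta\|S-T\theta\|^2$, the infimum being over all statistics. We denote by $R$ the minimax risk of the Gaussian shift $(\mathcal N(\theta,\mathrm{Id}_p))_{\theta\in\Theta}$, and set*
$$F=\inf\{\mathcal R(\mathcal P):\ \mathcal P\text{ satisfies Assumption Info}\}.$$

Thus $F$ is the best lower bound that can be deduced from Assumption Info by any method.

**Definition 2 (Best van Trees bound).** *Let $q$ range over the probability densities on $\Theta$, and $H$ over the compactly supported $C^1$ maps from $\Theta$ to $p\times s$ matrices. Let $\operatorname{div}H\in\mathbb R^s$ collect the divergences of the columns of $H$. With the convention $0/0=0$, we set*
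$$V=\sup_{q,H}\ \frac{\Big(\displaystyle\int_\Theta\operatorname{Tr}(TH)\,\mathrm d\theta\Big)^2}{\displaystyle\int_\Theta\frac{\|H\|^2+\|\operatorname{div}H\|^2}{q}\,\mathrm d\theta}. \tag{1}$$

The ratio is the bound of Gill and Levit [1995] for the prior $q$ and the weight matrix $H^{\mathrm T}/q$. For smooth compactly supported $q$, optimizing over constant weights gives $\operatorname{Tr}\big(T(\mathrm{Id}_p+\mathcal I_q)^{-1}T^{\mathrm T}\big)$, where $\mathcal I_q$ is the information of the prior. This is the trace of the usual matrix inequality.

Replacing $H$ by $HP$ shows that $V$ does not increase when $T$ is replaced by $PT$, for an orthogonal projector $P$.

## 3. Reminder on the information inequality

The material of this section is standard. For the first lemma, see Gassiat et al. [2013, Lemma 2 and Corollary 1].

**Lemma 1 (Information inequality).** *Under Assumption* Info*, let $S$ be a vector-valued statistic such that $\mathbb E_\theta\|S\|^2$ is locally bounded. Then $m(\theta)=\mathbb E_\theta[S]$ is differentiable on $\Theta$, and $\|Dm(\theta)\|^2\le\mathbb E_\theta\|S-m(\theta)\|^2$.*

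Applying this to statistics with values in $[-1,1]$ bounds the $\mathbb L_1$–distance between densities:
$$\int|f_\theta-f_{\theta'}|\le\|\theta-\theta'\|. \tag{2}$$

**Lemma 2.** *For every Lipschitz map $m:\Theta\to\mathbb R^s$,*
$$V\le\operatorname*{ess\,sup}_{\theta\in\Theta}\ \big\{\|m(\theta)-T\theta\|^2+\|Dm(\theta)\|^2\big\}.$$

*Proof.* An integration by parts gives
$$\int\operatorname{Tr}(TH)=\int\operatorname{Tr}(Dm\,H)+\int\langle m-T\theta,\operatorname{div}H\rangle .$$
By the Cauchy–Schwarz inequality, the ratio in (1) is at most $\int(\|Dm\|^2+\|m-T\theta\|^2)\,q$. □

**Corollary 1.** $V\le F\le R<\infty$.

*Proof.* If $S$ has bounded risk, Lemma 1 shows that its mean $m$ is Lipschitz and that $\|m(\theta)-T\theta\|^2+\|Dm(\theta)\|^2$ is at most the risk at $\theta$. Hence $V\le F$. The Gaussian shift satisfies Assumption Info, and $\Theta$ is bounded. □

## 4. The van Trees inequality versus the Gaussian risk

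Our main result reverses Corollary 1.

**Theorem 1.** *Under Assumption* Cvx*,*
$$R\le400\,s^{1/3}\,V. \tag{3}$$
*When $T=\mathrm{Id}_p$, we also have*
$$R\le\min\big\{700\,(V+V^2),\ 28\sqrt{pV}\big\}. \tag{4}$$

No symmetry of $\Theta$ is required, and $p$ does not appear in (3). For $R\ge1$, inequality (4) gives $V\ge c\max\{\sqrt R,R^2/p\}$. The van Trees inequality thus loses only a constant factor when $R$ is of order $1$ or of order $p$. The guarantee is weakest when $R$ is of order $p^{2/3}$.

### 4.1. Optimality among all information bounds

**Theorem 2.** *Let $p\ge1$, $T=\mathrm{Id}_p$ and $1\le\rho\le p$. There exist a bounded open convex set $\Theta\subset\mathbb R^p$ and a smooth curved exponential family $\mathcal P$ on $\Theta$, with $\mathcal I(\theta)=\mathrm{Id}_p$ for all $\theta$, such that*
$$R\ge\rho/16\qquad\text{and}\qquad\mathcal R(\mathcal P)\le C\max\{\sqrt\rho,\ \rho^2/p\}.$$

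So (4) is optimal, up to constants, over the whole range of risks from $1$ to $p$. The choice $p=s$ and $\rho=s^{2/3}$ gives the next statement.

**Corollary 2.** *For each $s$, the suprema of $R/V$ and of $R/F$, over all $p$, $\Theta$ and $T\ne0$ satisfying Assumption* Cvx*, lie between $c\,s^{1/3}$ and $400\,s^{1/3}$.*

### 4.2. Comparison to earlier results

For $s=1$, inequality (3) follows from Donoho [1994], with a better constant. His argument is one step of our proof. The other steps bring the factor down from $s$ to $s^{1/3}$.

For $T=\mathrm{Id}_p$, Neykov [2023] determines $R$ up to constants in terms of local entropy. His lower bound rests on Fano's inequality, which requires control of Kullback–Leibler divergences. Assumption Info gives no such control, and Theorem 2 shows that the lower bound can fail under that assumption alone.

On $\ell^1$–balls, the Gaussian risk contains a logarithmic factor [Donoho and Johnstone, 1994] that the usual van Trees arguments miss. One might expect the loss to be logarithmic in the dimension in general. Theorem 2 disproves this, by mapping an $\ell^1$–type set of exponentially large dimension into $\mathbb R^p$.

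## 5. Fisher information implies more than the van Trees inequality

Corollary 2 says that $V$ and $F$ compare to $R$ in the same way in the worst case. They are nevertheless not of the same order.

**Theorem 3.** *For every large enough integer $K$, there exist a dimension $p$ and an open simplex $\Theta\subset\mathbb R^p$ such that, for $T=\mathrm{Id}_p$,*
$$F\ge c\,K^{31}\qquad\text{and}\qquad V\le C\,K^{30}.$$
*More precisely, some Lipschitz map $m:\Theta\to\mathbb R^p$ satisfies $\|m(\theta)-\theta\|^2+\|Dm(\theta)\|^2\le CK^{30}$ almost everywhere.*

The last assertion makes the conclusion independent of the details of Definition 2. It applies to every bound obtained by averaging the biased Cramér–Rao inequality against a prior density and minimizing over Lipschitz bias functions.

The simplex is built from the graphs of Arzhantseva, Guentner and Špakula [2012], which look like trees up to a large scale and still embed well in Hilbert space. The lower bound on $F$ is a statistical form of the observation of Willett [2011] that graphs of large girth and minimum degree three fail Yu's property A. The main work is to construct $m$ on the whole simplex.

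The dimension $p$ is extremely large, and the exponent is not optimized. By (4), one always has $F\le700(V+V^2)$ when $T=\mathrm{Id}_p$. We leave open the best exponent between $31/30$ and $2$.

**Remark 1.** If the information may vary with $\theta$, a gap is much easier to produce. Let $\chi:\mathbb R\to[0,1]$ be smooth, null outside $(0,1)$, and equal to $1$ on $[\varepsilon,1-\varepsilon]$, where $\varepsilon=1/(4\sqrt p)$. On $(-1,2)^p$, take $\mathcal I$ diagonal with
$$\mathcal I_{jj}(\theta)^{-1}=16\Big(\frac1p+\frac{\chi(\theta_j)}{1+\sum_i\chi(\theta_i)}\Big).$$
Since $\operatorname{Tr}\mathcal I^{-1}\le32$, the Cauchy–Schwarz inequality shows that all Gill–Levit bounds for estimating $\theta$ are at most $32$. But the edges of the cube $\{0,1\}^p$ have length at most $1$ in the metric $\mathcal I$. Assouad's lemma [Tsybakov, 2009, Chapter 2] therefore gives a risk of at least $p/16$ in every model with this information. Theorem 3 shows that a gap remains without such irregular geometry.

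## 6. Application: a global, finite-sample Hájek–Le Cam bound

**Corollary 3.** *Let $\Theta$ be bounded, open and convex. Consider a model that is differentiable in $\mathbb L_2$ on $\Theta$, with $\mathcal I(\theta)\preccurlyeq\mathcal I_0$ for a positive definite matrix $\mathcal I_0$. For every $n\ge1$ and every nonnegative quadratic form $\ell$ of rank $s\ge1$,*
$$\inf_{S_n}\sup_{\theta\in\Theta}\mathbb E_\theta^{\otimes n}\big[\ell(S_n-\theta)\big]\ \ge\ \frac1{400\,s^{1/3}}\ \inf_S\sup_{\theta\in\Theta}\int\ell\big(S(y)-\theta\big)\,\mathrm d\mathcal N\big(\theta,(n\mathcal I_0)^{-1}\big)(y).$$
*For every $n$, the order $s^{-1/3}$ is the best possible over all such sets, models and forms.*

*Proof.* The product model is differentiable in $\mathbb L_2$, with information $n\mathcal I$. Use $(n\mathcal I_0)^{1/2}\theta$ as the parameter, write the loss as $\|T\cdot\|^2$ in these coordinates, and apply Corollary 1 and (3).

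The model of Theorem 2 consists of independent Poisson and Gaussian variables. It is therefore the law of a sum of $n$ independent and identically distributed observations, each with information $\mathrm{Id}_p/n$. This gives the last assertion. □

## 7. Proofs

### 7.1. Proof of Theorem 1

We first extract two geometric inequalities from the definition of $V$, and then use them to bound $R$ from above. We may assume $T\ne0$.

#### 7.1.1. Two families of van Trees bounds

The first lemma lets us integrate by parts in any convenient parametrization.

**Lemma 3.** *Let $\xi$ be a random point of a compact subset of $\Theta$. Let $U$ be a random $p\times s$ matrix and $v$ a random vector of $\mathbb R^s$, both square integrable. Assume that $\mathbb E[U^{\mathrm T}\nabla\varphi(\xi)]=\mathbb E[\varphi(\xi)\,v]$ for all smooth $\varphi$. Then*
$$\big(\mathbb E\operatorname{Tr}(TU)\big)^2\le V\big(\mathbb E\|U\|^2+\mathbb E\|v\|^2\big).$$

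*Proof.* Let $\omega$ be a smooth density supported in a small enough ball around $0$. Set $q(\theta)=\mathbb E\,\omega(\theta-\xi)$ and $H(\theta)=\mathbb E[U\omega(\theta-\xi)]$. The hypothesis gives $\operatorname{div}H(\theta)=-\mathbb E[v\,\omega(\theta-\xi)]$. By the Cauchy–Schwarz inequality,
$$\frac{\|H(\theta)\|^2+\|\operatorname{div}H(\theta)\|^2}{q(\theta)}\le\mathbb E\big[(\|U\|^2+\|v\|^2)\,\omega(\theta-\xi)\big].$$
Integrate over $\theta$ and use $\int\operatorname{Tr}(TH)=\mathbb E\operatorname{Tr}(TU)$. □

**Lemma 4 (Parallelotopes).** *For $\delta_1,\dots,\delta_n\in\Theta-\Theta$ and orthonormal $u_1,\dots,u_n\in\mathbb R^s$,*
$$\Big(\sum_i\langle u_i,T\delta_i\rangle\Big)^2\le V\Big(\sum_i\|\delta_i\|^2+4\pi^2n^3\Big).$$

*Proof.* Choose $\theta_i\in\Theta$ with $\theta_i+\delta_i\in\Theta$. Let the $t_i$ be independent with density $2\sin^2(\pi t)$ on $[0,1]$, whose Fisher information is $4\pi^2$. Set
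$$\xi=\frac1n\sum_i(\theta_i+t_i\delta_i),\qquad U=\sum_i\delta_iu_i^{\mathrm T},\qquad v=-2\pi n\sum_i\cot(\pi t_i)\,u_i .$$
Then $U^{\mathrm T}\nabla\varphi(\xi)=n\sum_iu_i\,\partial_{t_i}[\varphi(\xi)]$, so the hypothesis of Lemma 3 follows by integrating by parts in each $t_i$. Finally, $\|U\|^2=\sum_i\|\delta_i\|^2$ and $\mathbb E\|v\|^2=4\pi^2n^3$. □

In particular, $V>0$.

**Lemma 5 (Gaussian correlation).** *Let $\zeta$ be a random point of a compact subset of $\Theta$, and $G$ a standard Gaussian vector of $\mathbb R^s$, with any joint law. For all $\theta_0\in\mathbb R^p$,*
$$\big(\mathbb E\langle T\zeta,G\rangle\big)^2\le2V\big(s+\mathbb E\|\zeta-\theta_0\|^2\big).$$

*Proof.* Let $G'$ be an independent copy of $G$. Set $\sigma_0(x)=\mathbb E[\zeta\mid G=x]$ and $\sigma(x)=\mathbb E\,\sigma_0\big((x+G')/\sqrt2\big)$. By convexity, both maps take values in a compact subset of $\Theta$. The map $\sigma$ is smooth, with
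$$D\sigma(x)=\mathbb E\Big[\Big(\sigma_0\big((x+G')/\sqrt2\big)-\theta_0\Big)G'^{\mathrm T}\Big].$$
The coordinates of $G'$ are orthonormal in $\mathbb L_2$, so Bessel's and Jensen's inequalities give $\mathbb E\|D\sigma(G)\|^2\le\mathbb E\|\zeta-\theta_0\|^2$. The same formula gives $\mathbb E\operatorname{Tr}(T\,D\sigma(G))=\mathbb E\langle T\zeta,G\rangle/\sqrt2$.

Apply Lemma 3 with $\xi=\sigma(G)$, $U=D\sigma(G)$ and $v=G$. Its hypothesis is Gaussian integration by parts. □

#### 7.1.2. Removing a few directions of the target

The next step is a greedy selection of the kind used to compare widths in approximation theory.

**Lemma 6.** *For every $n\ge1$, there is a subspace $E\subset\mathbb R^s$ of dimension at most $n-1$ such that*
$$\operatorname{dist}(T\delta,E)^2\le\frac{2V}n\|\delta\|^2+8\pi^2nV\qquad\text{for all }\delta\in\Theta-\Theta. \tag{5}$$

*Proof.* Otherwise we can choose $\delta_1,\dots,\delta_n$ successively so that $\delta_i$ violates (5) for the span of $T\delta_1,\dots,T\delta_{i-1}$. Let $d_i$ be the distance from $T\delta_i$ to that span.

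The set $\Theta-\Theta$ is convex and contains $0$. We may therefore shrink each $\delta_i$ until $d_i^2=8\pi^2nV$. The spans do not change, and the homogeneous inequality $d_i^2>2V\|\delta_i\|^2/n$ is preserved. Hence $\|\delta_i\|^2<4\pi^2n^2$.

Let $(u_i)$ be the Gram–Schmidt orthonormalization of $(T\delta_i)$, so that $\langle u_i,T\delta_i\rangle=d_i$. Lemma 4 gives $8\pi^2n^3V<8\pi^2n^3V$, a contradiction. □

#### 7.1.3. The remaining directions

We reveal a noisy version of the target and measure how far this moves the posterior mean. Adding side information and averaging over a noise level is a familiar device; see, e.g., Montanari [2008]. Here its purpose is to produce a pair $(\zeta,G)$ for Lemma 5.

**Lemma 7.** *Assume that $\|T\delta\|^2\le a\|\delta\|^2+b$ on $\Theta-\Theta$, with $a>0$ and $b\ge0$. Then*
$$R\le2b+16V+12\sqrt{asV}.$$

*Proof.* Draw $\theta$ from a finitely supported prior on $\Theta$. Let $G_0$ and $G$ be standard Gaussian vectors of $\mathbb R^p$ and $\mathbb R^s$, with $\theta,G_0,G$ independent. Set $t=1/(16a)$ and
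$$Y_\gamma=\sqrt\gamma\,\theta+G_0,\qquad Z=\sqrt t\,T\theta+G .$$
Let $M_0=\mathbb E[\theta\mid Y_\gamma]$ and $M_1=\mathbb E[\theta\mid Y_\gamma,Z]$. Both lie in the convex hull of the support of the prior. Define
$$B(\gamma)=\mathbb E\|T\theta-TM_0\|^2,\qquad\Lambda(\gamma)=\mathbb E\|M_1-M_0\|^2 .$$
The function $B$ is nonincreasing. For fixed $\theta_0\in\Theta$, the point $\theta'=\theta_0+(\theta-\theta_0)/\sqrt2$ lies in $\Theta$, and $Y_{1/2}$ is a translate of $\theta'+G_0$. Hence $B(1/2)\le2R$.

*Choice of $\gamma$.* Write $I$ for mutual information. Since $Y_\gamma$ and $Z$ are independent given $\theta$, we have $I(Z;Y_\gamma)=I(\theta;Y_\gamma)-I(\theta;Y_\gamma\mid Z)$. Also, $\Lambda=\mathbb E\|\theta-M_0\|^2-\mathbb E\|\theta-M_1\|^2$. Fact 2, used with and without conditioning, and the data-processing inequality give
$$\begin{aligned}\int_{1/2}^1\Lambda(\gamma)\,\mathrm d\gamma&=2I(Z;Y_1)-2I(Z;Y_{1/2})\\&\le2I(Z;\theta)-2I(Z;Y_{1/2})=2I(Z;\theta\mid Y_{1/2})\le tB(1/2).\end{aligned}$$
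We can thus fix $\gamma\in[1/2,1]$ with $\Lambda=\Lambda(\gamma)\le4tR$.

*The error after seeing $Z$.* Let $e=\mathbb E\|T\theta-TM_1\|^2$. The residual $T\theta-TM_1$ is orthogonal in $\mathbb L_2$ to both $Z$ and $TM_1$, so that
$$0=\mathbb E\langle T\theta-TM_1,Z\rangle=\sqrt t\,e-\mathbb E\langle TM_1,G\rangle .$$
Conditionally on $Y_\gamma$, the vector $G$ is still standard Gaussian. Apply Lemma 5 conditionally, with $\zeta=M_1$ and center $M_0$, and then Jensen's inequality. We get $te^2\le2V(s+\Lambda)$. Therefore
$$e\le\sqrt{32asV}+\sqrt{8VR}\le\sqrt{32asV}+8V+R/4 .$$

*Conclusion.* Since $M_1-M_0\in\Theta-\Theta$ and $a\Lambda\le R/4$,
$$B(1)\le B(\gamma)=e+\mathbb E\|T(M_1-M_0)\|^2\le\sqrt{32asV}+8V+b+R/2 .$$
By Fact 1, the supremum of $B(1)$ over the priors is $R$. Rearranging gives the claim. □

#### 7.1.4. End of the proof

We begin with the scalar case, following Donoho [1994]. Let $u\in\mathbb R^s$ be a unit vector. Lemma 4 with $n=1$ gives $\langle u,T\delta\rangle\le\sqrt V(\|\delta\|+2\pi)$ on $\Theta-\Theta$. By the bilinear minimax theorem,
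$$\min_{\|w\|\le\sqrt V}\ \sup_{\delta\in\Theta-\Theta}\langle T^{\mathrm T}u-w,\delta\rangle=\sup_{\delta\in\Theta-\Theta}\big\{\langle u,T\delta\rangle-\sqrt V\|\delta\|\big\}\le2\pi\sqrt V .$$
Let $Y\sim\mathcal N(\theta,\mathrm{Id}_p)$ and take a minimizing $w$. After adding a suitable constant, $\langle w,Y\rangle$ estimates $\langle u,T\theta\rangle$ with absolute bias at most $\pi\sqrt V$ and variance at most $V$.

Now take $E$ from Lemma 6 with $n=\lceil s^{1/3}\rceil$. The component of $T\theta$ in $E$ can be estimated coordinate by coordinate, with risk at most $(n-1)(1+\pi^2)V$. To the component in $E^\perp$ we apply Lemma 7, with $a=2V/n$ and $b=8\pi^2nV$; recall that projecting the target does not increase $V$. Thus
$$R\le\Big((n-1)(1+\pi^2)+16\pi^2n+16+12\sqrt{2s/n}\Big)V\le400\,s^{1/3}V,$$
which is (3).

Let $T=\mathrm{Id}_p$. Lemma 7 with $a=1$ and $b=0$, together with $V\le R\le p$, gives $R\le28\sqrt{pV}$.

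Next take $n=\lceil4V\rceil$ in Lemma 6, and let $P$ be the orthogonal projector on $E$. Then (5) implies $\|\delta\|^2\le2\|P\delta\|^2+16\pi^2nV$ on the closure of $\Theta-\Theta$. Let $S$ be the minimizer of smallest norm of $\|P(Y-\cdot)\|$ over the closure of $\Theta$. Projection on a closed convex set is a contraction, so $\mathbb E_\theta\|P(S-\theta)\|^2\le n-1$. Hence
$$R\le8V+16\pi^2(4V+1)V\le700(V+V^2).\qquad\square$$

### 7.2. Proof of Theorem 2

Set $L=\sqrt\rho$, $N=\lceil e^{6\rho}\rceil$ and $k=\lfloor p/(C_0\log N)\rfloor$, with $C_0$ from Fact 4.

If $k=0$, then $p\le C\rho$. We take $\Theta=(-1,1)^p$ and the Gaussian shift itself. Its risk is at most $p$, and at least $p/(1+\pi^2)$ by the van Trees inequality with a product of squared-cosine priors. From now on, $k\ge1$, so that $k\ge cp/\rho$.

**The parameter set.** Let $A$ be the $p\times N$ matrix of Fact 4. For $x\in\mathbb R^N$, let $x^{(k)}$ retain the $k$ coordinates of largest absolute value. Split the coordinates into blocks of size $k$, by decreasing absolute value. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell^1$–norm of the preceding one. Therefore
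$$\|A(x-x^{(k)})\|\le\frac{3\|x\|_1}{2\sqrt k},\qquad\|Ax\|\le\frac32\Big(\|x\|+\frac{\|x\|_1}{\sqrt k}\Big). \tag{6}$$
Define
$$\Sigma=\{a\in\mathbb R_+^N:\|a\|_1\le L\},\qquad\Theta=\{Aa+u:\ a\in\Sigma,\ \|u\|<1\}.$$

**The G aussian risk.** The set $\Theta$ contains $L$ times each column of $A$. The mutual distances of these $N$ points lie between $L/\sqrt2$ and $3L/\sqrt2$, so the Kullback–Leibler divergences between the corresponding Gaussian laws are at most $9\rho/4$. By Fact 3, every test between them errs with average probability at least $1/2$. Hence $R\ge\frac12\cdot\frac{L^2}8=\rho/16$.

**A smooth decoder.** We use Kirszbraun's theorem as in the construction of stable decoders by Cohen, DeVore, Petrova and Wojtaszczyk [2022]. The map $Aa\mapsto a$ is well defined and $2$–Lipschitz on the images of the $k$–sparse points of $\Sigma$. Extend it to $\mathbb R^p$ by Fact 5, project on $\Sigma$, and convolve with a smooth density supported in the unit ball. This gives a smooth $2$–Lipschitz map $\Delta:\mathbb R^p\to\Sigma$.

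Let $\beta=1+L/\sqrt k$. For $\theta=Aa+u\in\Theta$, the first inequality in (6) gives
$$\|\theta-Aa^{(k)}\|\le\tfrac32\beta,\qquad\|\Delta(\theta)-a^{(k)}\|\le3\beta+2\le5\beta. \tag{7}$$

**The model.** Let $\alpha_j(\theta)=(\Delta_j(\theta)+1/N)/8$. Observe independent Poisson variables $X_1,\dots,X_N$ with means $\alpha_j(\theta)^2$. Their Fisher information is $\mathcal J=4\,D\alpha^{\mathrm T}D\alpha\preccurlyeq\mathrm{Id}_p/4$.

By Fact 6, there is a smooth map $\iota:\mathbb R^p\to\mathbb R^d$ with $D\iota^{\mathrm T}D\iota=\mathrm{Id}_p-\mathcal J$. Observe also an independent vector with law $\mathcal N(\iota(\theta),\mathrm{Id}_d)$. The resulting model $\mathcal P$ is a smooth curved exponential family with information exactly $\mathrm{Id}_p$.

**The estimator.** We have both $(\sqrt{X_j}-\alpha_j)^2\le(X_j-\alpha_j^2)^2/\alpha_j^2$ and $(\sqrt{X_j}-\alpha_j)^2\le X_j+\alpha_j^2$. Thus
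$$\mathbb E_\theta(\sqrt{X_j}-\alpha_j)^2\le\min\{1,2\alpha_j^2\}\le2\alpha_j .$$
Let $\widehat a$ be the projection on $\Sigma$ of $(8\sqrt{X_j}-1/N)_{j\le N}$. Then $\mathbb E_\theta\|\widehat a-\Delta(\theta)\|^2\le16(L+1)$. Since $\|\widehat a-a^{(k)}\|_1\le2L$, inequalities (6) and (7) give
$$\|A\widehat a-\theta\|\le\tfrac32\|\widehat a-\Delta(\theta)\|+C\beta .$$
The risk of $A\widehat a$ is therefore $O(L+\beta^2)=O(\sqrt\rho+\rho^2/p)$. □

### 7.3. Proof of Theorem 3

Fix a large integer $K$, and set
$$r=K^{31},\qquad\lambda=e^{-1/r},\qquad h=9K^2r .$$

#### 7.3.1. The simplex

Take a finite connected $3$–regular graph of girth larger than $2h+1$ (Fact 7), and fix a vertex $o$. Let $\mathcal Z$ be the collection of edge sets $z$ whose set of odd-degree vertices is $\{o\}\triangle\{v\}$ for some vertex $v=v(z)$. Equip $\mathcal Z$ with the distance $d(z,z')=|z\triangle z'|$, and call two points neighbors if they are at distance $1$. This is the $\mathbb Z/2$–homology cover of Arzhantseva et al. [2012]. The neighbors of $z$ are obtained by switching one edge at $v(z)$, so there are three of them.

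If $d(x,z)\le h$, then $x\triangle z$ contains no cycle, and its set of odd-degree vertices is $\{v(x)\}\triangle\{v(z)\}$. It is therefore a path starting at $v(x)$, possibly empty. Conversely, each such path of length at most $h$ gives a point $z$, and these paths form a tree. It follows that

> every ball of radius $h$ in $(\mathcal Z,d)$ is isometric to a ball of radius $h$ in the $3$–regular tree.

In particular, two points $a,b$ with $d(a,b)\le h$ are joined by a unique geodesic $[a,b]$.

The matrix $(\lambda^{d(x,y)})_{x,y\in\mathcal Z}$ is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\lambda\\\lambda&1\end{smallmatrix}\right)$, so it is positive definite. With $p=|\mathcal Z|$, there is thus a basis $(\tau_x)_{x\in\mathcal Z}$ of $\mathbb R^p$ such that
$$\langle\tau_x,\tau_y\rangle=\lambda^{d(x,y)},\qquad\text{and hence}\qquad\|\tau_x-\tau_y\|^2\le2d(x,y)/r. \tag{8}$$
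For $\mu\in\mathbb R^{\mathcal Z}$, write $\tau\mu=\sum_x\mu_x\tau_x$, and $\mu(Q)=\sum_{x\in Q}\mu_x$. We define
$$\Theta_1=\{\tau\mu:\ \mu_x>0\text{ for all }x,\ \|\mu\|_1<1\},\qquad\Theta=L\,\Theta_1,\qquad L=\sqrt r/3 .$$

#### 7.3.2. Every model has a large risk

Fix $\theta_*\in\Theta_1$ and let $\theta_x=L(\tau_x+\theta_*)/2\in\Theta$. By (8), $\|\theta_x-\theta_y\|\le1/3$ for neighbors, while $\|\theta_x-\theta_y\|\ge L/2$ when $d(x,y)>r$.

Consider a model satisfying Assumption Info and a statistic $S$. Let $\theta_{\widehat x}$ be a point of this family closest to $S$, and set
$$\varepsilon=\max_x\mathbb P_{\theta_x}\{d(\widehat x,x)>r\},\qquad u_a(x)=\mathbb P_{\theta_x}\{\widehat x=a\}\,\mathbb I_{\{d(a,x)\le r\}} .$$
Then $\sum_au_a(x)\ge1-\varepsilon$. By (2), $\sum_a|u_a(x)-u_a(y)|\le1/3+2\varepsilon$ for neighbors $x,y$.

A subset $Q$ of a ball of radius $r$ induces a forest, so at least $3|Q|-2|Q|=|Q|$ edges leave it. Applying this to the level sets of $u_a$ yields
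$$\sum_xu_a(x)\le\sum_{\{x,y\}\text{ neighbors}}|u_a(x)-u_a(y)| .$$
There are $3p/2$ pairs of neighbors. Summing over $a$ gives $1-\varepsilon\le\frac32(\frac13+2\varepsilon)$, that is, $\varepsilon\ge1/8$. On the event $d(\widehat x,x)>r$, we have $\|S-\theta_x\|\ge L/4$. Therefore $F\ge L^2/128\ge cK^{31}$.

#### 7.3.3. Retraction on sparse faces

It remains to construct a Lipschitz map $m$ on $\Theta_1$ such that, almost everywhere,
$$\|m(\theta)-\theta\|^2=O(1/K)\qquad\text{and}\qquad\|Dm(\theta)\|^2=O(K^{30}). \tag{9}$$
Indeed, $L^2/K\le K^{30}$, so the map $\theta\mapsto L\,m(\theta/L)$ then has the property stated in the theorem, and Lemma 2 bounds $V$.

For $\theta\in\Theta_1$, let $\mu=\mu(\theta)$ be the unique minimizer over $\mathbb R_+^{\mathcal Z}$ of
$$\tfrac12\|\theta-\tau\mu\|^2+\|\mu\|_1/K .$$
The map $\theta\mapsto\tau\mu(\theta)$ is the proximal map of a convex function, so it is $1$–Lipschitz. Write $\theta=\tau\mu^0$. Comparing with $\mu^0$ shows that
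$$\|\mu\|_1\le1,\qquad\|\theta-\tau\mu\|^2\le2/K. \tag{10}$$
Let $\Xi$ be the support of $\mu$. The optimality conditions state that
$$f(x):=K\sum_z\lambda^{d(x,z)}(\mu^0_z-\mu_z)\le1\ \text{ for all }x\in\mathcal Z,\quad\text{with equality on }\Xi. \tag{11}$$
Link two points of $\Xi$ when their distance is at most $2Kr$, and call the connected components *clusters*.

**Lemma 8.** *There are at most $2K$ clusters. Each cluster $\Gamma$ spans a tree $\mathcal T_\Gamma$, contained in a ball of radius $h$, which is a union of at most $4K$ geodesics with at most $9K^2r$ vertices each.*

*Proof.* We take $K$ large enough that $K\lambda^{Kr}=Ke^{-K}\le1/4$. By (11), the ball of radius $Kr$ around any point of $\Xi$ has $\mu^0$–mass at least $1/(2K)$. So a subset of $\Xi$ whose mutual distances exceed $2Kr$ has at most $2K$ points. This bounds the number of clusters.

In a shortest chain of links, the points of even rank form such a subset. Each cluster therefore has diameter at most $8K^2r$. It spans a tree $\mathcal T_\Gamma$ whose $Kr$–neighborhood lies in a ball of radius $h$, and whose leaves belong to $\Xi$.

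We may assume that the tree has more than one vertex. Let $x$ be a leaf and $y$ its neighbor in the tree. For every $z\in\mathcal Z$, we have $d(y,z)=d(x,z)\pm1$. Hence, by (11),
$$1-\lambda\le f(x)-\lambda f(y)=K(1-\lambda^2)\sum_{z:\,d(y,z)>d(x,z)}\lambda^{d(x,z)}(\mu^0_z-\mu_z).$$
It follows that the set $\{z:\ d(x,z)\le Kr,\ d(y,z)>d(x,z)\}$ has $\mu^0$–mass at least $1/(4K)$. These sets are disjoint for distinct leaves, since they lie in distinct branches of a ball that is a tree. So there are at most $4K$ leaves, and $\mathcal T_\Gamma$ is the union of the geodesics from one leaf to the others. □

In total, the trees consist of at most $8K^2$ geodesics and have $O(K^4r)$ vertices.

#### 7.3.4. Averaging along geodesics

The retraction alone may have rank of order $r$ or more. We reduce its Hilbert–Schmidt norm by averaging along geodesics that join nearby points of $\Xi$.

Let $\eta=K^{-6}$, and define
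$$\kappa(a,b)=\big(1-Kd(a,b)/r\big)_+,\qquad w_b=\Big(\eta+\sum_a\kappa(a,b)\mu_a\Big)^{-1}.$$
For $d(a,b)\le r$, let $\Psi(a,b)$ be the average of $\tau_z$ over the vertices $z$ of $[a,b]$. Otherwise let $\Psi(a,b)=0$. Set
$$\Phi(\mu)=\sum_{a,b}\mu_a\mu_b\,w_b\,\kappa(a,b)\Psi(a,b),\qquad m(\theta)=\Phi(\mu(\theta)).$$
The function $\Phi$ is smooth near the nonnegative orthant, so $m$ is Lipschitz.

**The error.** If $\kappa(a,b)>0$, then $\|\Psi(a,b)-\tau_b\|\le\sqrt{2/K}$ by (8). Since $\sum_a\mu_aw_b\kappa(a,b)=1-\eta w_b$, we obtain
$$\|\Phi(\mu)-\tau\mu\|\le\sqrt{2/K}+\eta\sum_b\mu_bw_b .$$
By Lemma 8, $\Xi$ can be partitioned into $O(K^5)$ sets $Q$ of diameter at most $r/(2K)$. On each of them, $w_b\le2/\mu(Q)$. The last term above is thus $O(1/K)$. With (10), this proves the first part of (9).

**The partial derivatives of $\Phi$.** For $x\in\mathcal Z$, let
$$\phi(x)=\frac{\partial\Phi}{\partial\mu_x}=\sum_b\mu_b(w_b+w_x)\kappa(x,b)\Psi(x,b)-\sum_{a,b}\mu_a\mu_bw_b^2\,\kappa(x,b)\kappa(a,b)\Psi(a,b).$$
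Then $\|\phi(x)\|\le3/\eta$. For neighbors $x,y$, we have $|\kappa(x,b)-\kappa(y,b)|\le K/r$ and $|w_x-w_y|\le K/(r\eta^2)$.

If $\kappa(x,b)$ or $\kappa(y,b)$ is nonzero, one of the geodesics $[x,b]$ and $[y,b]$ is the other with one vertex added. If the longer one has $j$ vertices, then (8) gives
$$\|\Psi(x,b)-\Psi(y,b)\|^2\le\frac{2(j-1)}{rj^2}\le\frac2{r\,(1+d(x,b))}.$$
Using $\|\mu\|_1\le1$ and the Cauchy–Schwarz inequality, we conclude that
$$\|\phi(x)-\phi(y)\|^2\le\frac{CK^2}{r^2\eta^4}+\frac C{r\eta^2}\sum_b\frac{\mu_b}{1+d(x,b)}. \tag{12}$$

#### 7.3.5. The Jacobian

Let $\theta$ be a point where $\mu(\cdot)$ is differentiable; almost all points are such. For $x\notin\Xi$, the nonnegative function $\mu_x$ vanishes at $\theta$, so its derivative does too. The derivative of $\tau\mu(\cdot)$ is therefore a contraction with range in $W=\operatorname{span}\{\tau_x:x\in\Xi\}$.

Let $\mathcal L$ be the linear map with $\mathcal L\tau_x=\phi(x)$ for all $x\in\mathcal Z$. By the chain rule,
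$$\|Dm(\theta)\|\le\|\mathcal L_{|W}\|. \tag{13}$$

**Within the trees.** Root each $\mathcal T_\Gamma$, and write $x^-$ for the parent of $x$. Let $e_x=\tau_x$ at the root, and
$$e_x=(\tau_x-\lambda\tau_{x^-})/\sqrt{1-\lambda^2}$$
at the other vertices. By (8), such an $e_x$ has norm $1$ and is orthogonal to $\tau_z$ for every $z\in\mathcal T_\Gamma$ other than $x$ and its descendants. So the $e_x$ form an orthonormal basis of $\operatorname{span}\{\tau_x:x\in\mathcal T_\Gamma\}$.

Since $1-\lambda^2\ge1/r$ and $1-\lambda\le1/r$, away from the roots we have
$$\|\mathcal Le_x\|^2\le2r\|\phi(x)-\phi(x^-)\|^2+2\|\phi(x^-)\|^2/r .$$
A geodesic has at most $2j+1$ vertices within distance $j$ of any point $b$. The sum of $1/(1+d(x,b))$ along one of the geodesics of Lemma 8 is thus $O(\log r)$. From (12) and Lemma 8,
$$\sum_\Gamma\sum_{x\in\mathcal T_\Gamma}\|\mathcal Le_x\|^2=O\Big(\frac{K^4}{\eta^2}+\frac{K^6}{\eta^4}+\frac{K^2\log r}{\eta^2}\Big)=O(K^{30}). \tag{14}$$

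**Between clusters.** If $\nu$ is supported on one tree, expanding $\tau\nu$ in the basis $(e_x)$ gives $\|\nu\|^2\le8r\|\tau\nu\|^2$, because each vertex has at most three children.

Now let $\nu$ be supported on $\Xi$, with restrictions $\nu_\Gamma$ to the clusters. Distinct clusters are more than $2Kr$ apart, so
$$\Big|\|\tau\nu\|^2-\sum_\Gamma\|\tau\nu_\Gamma\|^2\Big|\le e^{-2K}\|\nu\|_1^2\le8r\,|\Xi|\,e^{-2K}\sum_\Gamma\|\tau\nu_\Gamma\|^2 .$$
The factor $8r|\Xi|e^{-2K}=O(K^{66}e^{-2K})$ is at most $1/2$ for large $K$. Hence $\sum_\Gamma\|\tau\nu_\Gamma\|^2\le2\|\tau\nu\|^2$.

Writing $W_\Gamma=\operatorname{span}\{\tau_x:x\in\Gamma\}$, we deduce that $\|\mathcal L_{|W}\|^2\le2\sum_\Gamma\|\mathcal L_{|W_\Gamma}\|^2$. The last sum is at most the left-hand side of (14). With (13), this proves the second part of (9), and Theorem 3. □

## A. Appendix

These are the classical results used above, in the form in which we need them.

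**Fact 1 (Minimax theorem; Le Cam, 1986, Chapter 2).** *Under Assumption* Cvx*, $R$ is the supremum, over finitely supported priors on $\Theta$, of the Bayes risks for estimating $T\theta$ in the Gaussian shift.*

**Fact 2 (Guo, Shamai and Verdú, 2005).** *Let $X$ be a bounded random vector, $G$ an independent standard Gaussian vector, and $Y_\gamma=\sqrt\gamma X+G$. Then*
$$I(X;Y_\gamma)=\frac12\int_0^\gamma\mathbb E\big\|X-\mathbb E[X\mid Y_u]\big\|^2\,\mathrm du\ \le\ \frac\gamma2\,\mathbb E\|X-\mathbb EX\|^2 .$$

**Fact 3 (Fano's inequality; Tsybakov, 2009, Chapter 2).** *If $N\ge2$ laws have pairwise Kullback–Leibler divergences at most $\mathcal K$, every test between them has average error probability at least $1-(\mathcal K+\log2)/\log N$.*

**Fact 4 (Restricted isometries; Baraniuk et al., 2008).** *There is an absolute constant $C_0$ with the following property. If $N\ge2$, $k\ge1$ and $p\ge C_0k\log N$, then some $p\times N$ matrix $A$ satisfies $\frac12\|x\|\le\|Ax\|\le\frac32\|x\|$ for all $x$ with at most $2k$ nonzero coordinates.*

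**Fact 5 (Kirszbraun, 1934).** *A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.*

**Fact 6 (Nash, 1956).** *For every smooth field $g$ of positive definite matrices on $\mathbb R^p$, there exist $d$ and a smooth map $\iota:\mathbb R^p\to\mathbb R^d$ with $D\iota^{\mathrm T}D\iota=g$.*

**Fact 7 (Erdős and Sachs, 1963).** *There exist finite connected $3$–regular graphs of arbitrarily large girth.*
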